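\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theo}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\RR}{{\mathbb R}}

\begin{document}

\title{A note on uniform spacings and kernel estimators of sample boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Girard and Jacob~\cite{Note} proved the asymptotic normality of a kernel
estimate of the upper edge of a planar set, built from the extreme values of a
uniform sample. Their argument transfers to samples a limit theorem obtained
in~\cite{ESAIM} for Poisson processes. This note gives a short direct proof
under the same hypotheses. Suitably measured, the gaps between the sample and
the edge have exactly the joint law of truncated uniform spacings, and the
result reduces to the central limit theorem for a weighted sum of independent
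exponential variables.

\medskip\noindent
{\bf Keywords and phrases:} boundary estimation, uniform spacings, extreme
values, central limit theorem.
\end{abstract}

\section{Introduction and main result}

The setting goes back to Geffroy~\cite{G64}. One observes independent points
$(X_i,Y_i)$, $1\le i\le n$, with the uniform distribution on
\[
D=\{(u,y)\in\RR^2:\ 0\le u\le 1,\ 0\le y\le f(u)\},
\]
and wishes to recover $f$. This function is strictly positive and satisfies
$|f(u)-f(v)|\le L|u-v|^\alpha$ on $[0,1]$, with $0<\alpha\le1$. Put
$c=1/\int_0^1 f$. For integers $0<k_n<n$ with $k_n\uparrow\infty$, consider the
cells $I_{n,r}=[(r-1)/k_n,r/k_n[$, $1\le r\le k_n$, their midpoints $x_r$, and
the extreme values
\[
U_{n,r}=\max\{Y_i:\ 1\le i\le n,\ X_i\in I_{n,r}\},\qquad \max\varnothing=0.
\]
The kernel $K$ is a probability density vanishing outside $[-A,A]$, piecewise
$C^2$ and with a bounded first derivative. Thus $K$ is Lipschitzian on $\RR$,
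and has a bounded continuous second derivative outside a finite set. With a
bandwidth $h_n\downarrow0$ and $K_n(t)=K(t/h_n)/h_n$, the bias-corrected
estimate of Girard and Jacob is
\begin{equation}\label{eqdef}
\hat f_n(x)=\frac1{k_n}\sum_{r=1}^{k_n}K_n(x-x_r)
\left(U_{n,r}+\frac1{n-k_n}\sum_{s=1}^{k_n}U_{n,s}\right).
\end{equation}
We give a new proof of Theorem~1 of~\cite{Note}, which reads:

\begin{Theo}\label{thmain}
Assume that $h_nk_n\to\infty$, $n=o(k_n^{1/2}h_n^{-1/2-\alpha})$,
$n=o(k_n^{5/2}h_n^{3/2})$ and $k_n=o(n/\ln n)$. At each point
$x\in\,]0,1[$,
\[
\bigl(nh_n^{1/2}/k_n^{1/2}\bigr)\bigl(\hat f_n(x)-f(x)\bigr)
\Rightarrow{\mathcal N}\bigl(0,\|K\|_2^2/c^2\bigr).
\]
\end{Theo}

The original proof has two stages. The first, in~\cite{ESAIM}, treats a Poisson
process, for which the cell maxima are independent, by estimating their first
three moments. The second, in~\cite{Note}, encloses this process and the sample
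between two further Poisson processes, by the method of~\cite{GGJ}, and bounds
the expected difference of the resulting estimates. Related limit theorems are
due to Girard and Menneteau~\cite{GM}, for Poisson processes and another bias
correction, and to Menneteau~\cite{Men}, for a class of smoothed estimates
based on empirical or Poisson processes.

The proof below needs neither stage. It uses no point process and no moment of
the $U_{n,r}$, because the dependence between the cells is described exactly by
one random denominator, common to all of them. The two facts on spacings behind
this description are classical (see~\cite{Feller,Pyke}) and are reproved in
Lemma~\ref{lemlaw}. Replacing a Poisson approximation by an exact representation
is also a familiar idea in urn problems, see Holst~\cite{Holst}. The only limit
theorems we invoke are the law of large numbers and the theorems of Lyapounov
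and Slutsky.

\section{Proofs}

Fix $x\in\,]0,1[$ and drop the index $n$ from $k_n$, $h_n$, $I_{n,r}$ and
$U_{n,r}$. Sums without limits run from $1$ to $k$. Define
\[
f_r=k\int_{I_r}f(u)\,du,\qquad p_r=\frac{cf_r}{k},\qquad
T_r=p_r\left(1-\max_{i:\,X_i\in I_r}\frac{Y_i}{f(X_i)}\right),
\]
again with $\max\varnothing=0$. Here $f_r$ is the mean of $f$ on $I_r$, and
$p_r=\PP(X_1\in I_r)$, so that $\sum p_r=1$. The variable $T_r\in[0,p_r]$
measures the gap at the top of the $r$th cell. If $X_i\in I_r$, then
$|Y_i-f_rY_i/f(X_i)|\le|f(X_i)-f_r|\le Lk^{-\alpha}$. Taking maxima gives
\begin{equation}\label{eqgap}
\left|U_r-f_r+\frac kc\,T_r\right|\le Lk^{-\alpha},
\end{equation}
and this also holds for an empty cell, where the left side is zero.

Now let $\xi_1,\dots,\xi_{n+1}$ be independent exponential variables with mean
one, and put $\Gamma=\xi_1+\dots+\xi_{n+1}$ and $S_r=\xi_r/\Gamma$. This is the
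usual representation of the spacings of $n$ uniform points on $[0,1]$. The whole
argument rests on the following identity.

\begin{Lemma}\label{lemlaw}
The vectors $(T_r)_{r\le k}$ and $(\min(S_r,p_r))_{r\le k}$ have the same law.
Moreover, $\PP(S_r\ge p_r)=(1-p_r)^n$.
\end{Lemma}

\begin{proof}
Let $0\le t_r\le p_r$ for $r\le k$. We have $T_r\ge t_r$ if and only if the
sample avoids the strip
\[
\{(u,y):\ u\in I_r,\ (1-t_r/p_r)f(u)<y\le f(u)\}.
\]
These strips are disjoint, and the $r$th has probability
$c\,(t_r/p_r)\int_{I_r}f=t_r$. Hence
\[
\PP(T_1\ge t_1,\dots,T_k\ge t_k)=\Bigl(1-\sum t_r\Bigr)^n.
\]
On the other hand, a change of variables gives $(S_1,\dots,S_n,\Gamma)$ the
density $g^ne^{-g}$, which depends only on the last coordinate $g$. So
$(S_1,\dots,S_{n+1})$ is uniform on the $n$-dimensional simplex
$\Delta=\{s\in\RR_+^{n+1}:s_1+\dots+s_{n+1}=1\}$. The part of $\Delta$ where
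$s_r\ge t_r$ for all $r\le k$ is a translate of $(1-\sum t_r)\Delta$, whence
\[
\PP(S_1\ge t_1,\dots,S_k\ge t_k)=\Bigl(1-\sum t_r\Bigr)^n.
\]
The second assertion is a special case. Since $t_r\le p_r$, the last event is
unchanged when each $S_r$ is replaced by $\min(S_r,p_r)$. The two vectors of the
statement thus take their values in $\prod[0,p_r]$ and have the same joint
survival function there, which proves the first assertion.
\end{proof}

We also need two properties of the weights $w_r=K_n(x-x_r)/k$. They come from
the midpoint rule, as in~\cite{ESAIM}, proof of Lemma~3.

\begin{Lemma}\label{lemw}
If $kh\to\infty$, then $W:=\sum w_r=1+O((kh)^{-2})$ and
$kh\sum w_r^2\to\|K\|_2^2$.
\end{Lemma}

\begin{proof}
Put $\delta=1/(kh)$ and $z_r=(x-x_r)/h$, so that $w_r=\delta K(z_r)$. The $z_r$
are the midpoints of adjacent closed intervals $J_r$ of length $\delta$, whose
union $[(x-1)/h,x/h]$ contains $[-A,A]$ for large $n$. Thus
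$kh\sum w_r^2=\delta\sum K^2(z_r)$ is a Riemann sum converging to $\int K^2$.
Next, $W-1=\sum\int_{J_r}(K(z_r)-K(z))\,dz$, and only $O(1/\delta)$ terms are
nonzero. When $K$ is $C^2$ on $J_r$, the term is $O(\delta^3)$ by Taylor's
formula, since the linear part integrates to zero. The other terms are bounded
in number, and each is $O(\delta^2)$ because $K$ is Lipschitzian.
\end{proof}

Up to a negligible error, the estimate is an affine function of
$T=(T_1,\dots,T_k)$. To state this, set $\sigma_n=k^{1/2}/(nh^{1/2})$ and
\[
\Phi_n(t_1,\dots,t_k)=n\sqrt{kh}\left(\frac{1-\sum t_r}{n-k}-\sum w_rt_r\right).
\]

\begin{Prop}\label{proplin}
Under the hypotheses of Theorem~\ref{thmain}, uniformly over all samples,
\[
\sigma_n^{-1}\bigl(\hat f_n(x)-f(x)\bigr)=c^{-1}\Phi_n(T)+o(1).
\]
\end{Prop}

\begin{proof}
By~(\ref{eqdef}), $\hat f_n(x)=\sum w_rU_r+WB$, where $B=\sum U_r/(n-k)$.
Recall that $1/k=o(h)$ and $k=o(n)$. If $w_r\ne0$, then $|x-x_r|\le Ah$, so that
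$|f_r-f(x)|\le L(Ah+1/k)^\alpha=O(h^\alpha)$. As the $w_r$ are nonnegative with
bounded sum, and $\sum f_r=k/c$, inequality~(\ref{eqgap}) gives
\[
\sum w_rU_r=Wf(x)-\frac kc\sum w_rT_r+O(h^\alpha),\qquad
B=\frac kc\,\frac{1-\sum T_r}{n-k}+O(h^\alpha).
\]
Since $0\le B\le k\|f\|_\infty/(n-k)=O(1)$, Lemma~\ref{lemw} shows that
$W(f(x)+B)=f(x)+B+O((kh)^{-2})$. Using $k=\sigma_n\,n\sqrt{kh}$, we obtain
\[
\hat f_n(x)-f(x)=\frac{\sigma_n}{c}\,\Phi_n(T)+O(h^\alpha)+O((kh)^{-2}),
\]
with nonrandom constants. The second and third hypotheses of the theorem say
precisely that $h^\alpha=o(\sigma_n)$ and $(kh)^{-2}=o(\sigma_n)$.
\end{proof}

It remains to substitute the spacings for the gaps.

\paragraph{Proof of Theorem~\ref{thmain}.}
By Proposition~\ref{proplin}, we must show that
$\Phi_n(T)\Rightarrow{\mathcal N}(0,\|K\|_2^2)$. Let $m=\min f>0$. Since
$p_r\ge cm/k$ and $k=o(n/\ln n)$,
\[
\PP(S_r\ge p_r\mbox{ for some }r\le k)\le\sum(1-p_r)^n\le n\,e^{-cmn/k}\to0.
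\]
So the truncation in Lemma~\ref{lemlaw} has no effect with probability tending
to one, and we may replace $T$ by $S=(S_1,\dots,S_k)$. Put
\[
\bar\xi=\frac{\xi_{k+1}+\dots+\xi_{n+1}}{n-k},\qquad a_r=\sqrt{kh}\,w_r.
\]
Then $(1-\sum S_r)/(n-k)=\bar\xi/\Gamma$, and therefore
\begin{equation}\label{eqfin}
\Phi_n(S)=\frac n\Gamma\left(\sum a_r(1-\xi_r)+\sqrt{kh}\,(\bar\xi-W)\right).
\end{equation}
By the law of large numbers, $n/\Gamma\to1$ in probability. The variable
$\bar\xi$ has mean $1+O(1/n)$ and variance $O(1/n)$, so, by Lemma~\ref{lemw},
the second moment of $\sqrt{kh}\,(\bar\xi-W)$ is $O(kh/n)+O((kh)^{-3})$, which
tends to zero. Finally, the $1-\xi_r$ are independent and identically
distributed, with mean zero, variance one and a finite third absolute moment,
while Lemma~\ref{lemw} gives
\[
\sum a_r^2\to\|K\|_2^2,\qquad
\sum|a_r|^3\le\frac{\|K\|_\infty}{\sqrt{kh}}\sum a_r^2\to0.
\]
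Lyapounov's theorem yields
$\sum a_r(1-\xi_r)\Rightarrow{\mathcal N}(0,\|K\|_2^2)$. By~(\ref{eqfin}) and
Slutsky's theorem, $\Phi_n(S)$ has the same limit. \qed

\end{document}
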